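# Accuracy limits for binned kernel functional approximations on arbitrary meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binned approximation to a kernel functional estimator has two costs. One is the number of counts stored. The other is its width, which for the usual univariate rules is at most the number of counts that an observation updates. We derive a lower bound on the width that holds for any mesh and weight functions fixed in advance, and any continuous way of combining the counts. It applies as the worst-case error $\varepsilon$ tends to zero, with the suitably scaled range $T$ of the data large compared with $\log(1/\varepsilon)$.

In one dimension, for unimodal spectra, the bound is explicit. For band-limited and normal kernels we construct equally spaced rules that come close to it. For the band-limited class the lower and upper bounds are given by one formula, with an arithmetic-geometric mean in the first and an arithmetic mean in the second. They differ by less than 5% at twice the minimum storage, and their ratio tends to one for both small and large storage. For the normal kernel, when also $\log T=o\{\log(1/\varepsilon)\}$, the best width at minimum storage is asymptotically between $0.405\log(1/\varepsilon)$ and $0.466\log(1/\varepsilon)$. In $d$ dimensions, under the same conditions, weights supported on cubes must have an average overlap of order $\log^d(1/\varepsilon)$ if storage is a fixed multiple of the minimum.

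*Keywords:* Bandwidth selection; Binned kernel estimator; Irregular mesh; Lower bound; Zolotarev function

## 1. Introduction

### 1.1. Motivation

Most of the labour in bandwidth selection goes into quantities of the form

$$\hat\theta=n^{-2}\sum_{i=1}^n\sum_{i'=1}^nL(X_i-X_{i'}).$$

The standard remedy is to reduce the data to grid counts $c_\ell$ and compute the discrete convolution

$$\tilde\theta=n^{-2}\sum_\ell\sum_{\ell'}\kappa_{\ell-\ell'}c_\ell c_{\ell'}.\tag{1.1}$$

González-Manteiga et al. (1996) show what is at stake with a bivariate sample of 640 points, for which a $75\times75$ mesh visibly displaces the cross-validated bandwidth. They work out how many grid points simple and linear binning require, and they close by asking whether the accuracy of other fast methods can also be quantified.

There are many such methods. One can spread an observation over more grid points, or store several moments in each bin (Greengard and Strain, 1991). One can also interpolate on an irregular partition (Loader, 1994), or carry running sums through the sorted data (Seifert et al., 1994). Studying them one at a time cannot reveal whether some untried scheme is far better. Our purpose is to bound the performance of all fixed counting schemes together. In one dimension the outcome is that little can be gained by abandoning the equally spaced grid, provided that the weights are well chosen.

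Binning for kernel estimators was developed by Silverman (1982), Jones and Lotwick (1983), Wand (1994) and Hall and Wand (1996). Wide binning rules with corrected weights $\kappa$ underlie the nonuniform fast Fourier transform (Dutt and Rokhlin, 1993; Potts and Steidl, 2003), where the benchmark is the Kaiser–Bessel rule (Fourmont, 2003; Barnett, 2021). Weights for equally spaced grids have been optimised by Blu et al. (2001) and Jiang et al. (2026). Lower bounds are available for piecewise polynomials (Galkowski, 2022) and for recovery from point samples (Huang and Zhang, 2026).

The closest idea to ours is Landau's (1967) comparison of dimension with time-frequency area, which determines the minimum storage. For univariate band-limited kernels one could also bound the width in that spirit, by counting the weights that meet a window and invoking eigenvalue asymptotics (Widom, 1964; Landau and Widom, 1980). We use instead an inequality based on the classical causal factorisation of a filter, which covers general kernels and dimensions directly. We know of no earlier statement of the resulting trade-offs. Our upper bounds rest on Zolotarev's rational functions (Akhiezer, 1990).

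The results are stated in Section 2 and evaluated in Section 3. Section 4 discusses their limitations. Proofs are in the appendices.

### 1.2. Notation

We write $e_\omega(x)=e^{i\omega\cdot x}$, $\hat f(\omega)=\int fe_{-\omega}$ and $\operatorname{sinc}x=(\sin x)/x$. The volume of a set $U$ is $|U|$. The complete elliptic integrals with modulus $k$ are $K(k)$ and $E(k)$. We put $K'(k)=K(\sqrt{1-k^2})$ and

$$\mu(k)=\frac{\pi K'(k)}{2K(k)}.$$

For $0<c<B$ the arithmetic-geometric mean is $\operatorname{agm}(c,B)=\pi B/\{2K'(c/B)\}$.

A *test function* is an even, continuous, compactly supported $g\ge0$ on $\mathbb R^d$ whose weak derivative $\partial_1g$ is in $L^{3/2}$. We define

$$Hg(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\partial_1g(t,\omega_2,\dots,\omega_d)}{\omega_1-t}\,dt,$$

which is in $L^{3/2}$ by M. Riesz's theorem. If $g=\hat\eta$ then $Hg$ is the Fourier transform of $|x_1|\eta(x)$.

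## 2. Main results

### 2.1. General schemes

Let the data lie in $Q=[0,T]^d$, and let $L$ be real, bounded, continuous and even. A *scheme* is a list of bounded real Borel functions $W_1,\dots,W_M$ on $Q$ that do not depend on the data. Its counts are $c_\ell=\sum_iW_\ell(X_i)$. It has *accuracy* $\varepsilon$ for $L$ if some continuous function of $(c_1/n,\dots,c_M/n)$ is within $\varepsilon$ of $\hat\theta$ for all $n$ and all data in $Q$.

Let $V$ be the span of the $W_\ell$ in $L^2(Q)$. Let $V_t^-$ and $V_t^+$ consist of its members that vanish for $x_1>t$ and for $x_1<t$, respectively. The *width* of the scheme is

$$w=T^{-d}\int_0^Tr(t)\,dt,\qquad r(t)=\dim V-\dim V_t^--\dim V_t^+.$$

Here $r(t)$ is at most the number of weights that straddle the hyperplane $x_1=t$. So if $W_\ell$ is supported in a slab of thickness $l_\ell$ in the first coordinate, then

$$w\le T^{-d}\sum_\ell l_\ell.\tag{2.1}$$

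For $d=1$ and weights supported on intervals, the right-hand side is the average number of counts updated by an observation. Similarly, a left-to-right sweep that carries $s$ running sums, transforms them linearly and writes out counts as it goes has $w\le s$.

All limits are along a sequence of problems in which

$$\Lambda=\log(1/\varepsilon)\to\infty,\qquad \Lambda/T\to0.$$

Kernels are described by a fixed *profile*. This is an even continuous function $q:U\to(0,1]$ on a bounded, open, symmetric set of frequencies. Let $\mathcal L_q$ be the class of kernels

$$L(x)=\int_Ue^{-\Lambda\{1-q(\omega)\}}\cos(\omega\cdot x)\,\alpha(d\omega),\tag{2.2}$$

where the signed measure $\alpha$ has total variation at most one. The lower bounds hold under either of two conditions.

**(C1)** The scheme has accuracy $\varepsilon$ for every kernel in $\mathcal L_q$.

**(C2)** We have $\log T=o(\Lambda)$, and the scheme has accuracy $\varepsilon$ for a single integrable kernel $L$, which may vary along the sequence. This kernel satisfies $|\hat L|\ge\exp\{-\Lambda(1-q)-o(\Lambda)\}$ uniformly on compact subsets of $U$, and $\int_{\|x\|>R}|L|\le\varepsilon$ for some $R=o(T)$.

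The choice $U=(-1,1)^d$, $q=1$ gives the *band-limited class*. For the *normal kernel* $L(x)=\exp\{-\|x\|^2/(2h^2)\}$ we choose the unit of length so that $h^2=2\Lambda$. The kernel conditions in (C2) then hold with $U$ the unit ball, $q(\omega)=1-\|\omega\|^2$ and $R=3\Lambda$.

We say that the schemes have *storage ratio* $\sigma$ if

$$\limsup M/N\le\sigma,\qquad N=|U|(T/2\pi)^d.$$

**Theorem 1.** *Suppose that (C1) or (C2) holds, with storage ratio $\sigma$. For every test function $g$ there is a function $\rho$ on $\mathbb R^d$ with*

$$0\le\rho\le1,\qquad \int\rho\le\sigma|U|,\qquad \rho=1\ \text{ a.e. on }\{\omega\in U:g(\omega)\le q(\omega)\},$$

*such that*

$$\liminf\frac w\Lambda\ge\frac2{(2\pi)^d}\int\rho\,Hg.$$

Taking $g=0$ shows that $\sigma\ge1$, which is a bound of Landau's type. Other choices of $g$ show how much width must be paid when storage is limited.

### 2.2. Univariate kernels

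Let $d=1$ and $U=(-1,1)$, so that $N=T/\pi$. Assume that $q$ is continuously differentiable on $U$ and non-increasing on $[0,1)$. For $0<c<B$ define

$$p_{c,B}(t)=\frac{B}{K'(c/B)}\int_{\max(|t|,c)}^B\frac{du}{\{(u^2-c^2)(B^2-u^2)\}^{1/2}},\qquad |t|\le B,$$

and $p_{c,B}(t)=0$ otherwise. This function equals one on $[-c,c]$. For $c<1$ put

$$\Psi(c,B)=\frac{B}{\pi K'(c/B)}\int_{-c}^c\frac{q(t)\,dt}{\{(c^2-t^2)(B^2-t^2)\}^{1/2}}.$$

An *equally spaced $m$-point rule* has weights $W(x/\delta-\ell)$, where $W$ is continuous and vanishes outside $[-m/2,m/2]$, and uses the approximation (1.1). Its width is at most $m$.

**Theorem 2.** *Let $\sigma\ge1$ and $b=2\sigma-1$.*

(a) *Under (C1) or (C2), all schemes with storage ratio $\sigma$ satisfy*

$$\liminf w/\Lambda\ge A_-(\sigma):=\sup\{\Psi(c,B):0<c<1,\ \operatorname{agm}(c,B)=\sigma\}.$$

(b) *Let $\zeta$ be a finite positive measure on $(0,1]\cap(0,b)$ with $\int p_{s,b}\,\zeta(ds)\ge q$ on $U$. There are equally spaced $m$-point rules with storage ratio $\sigma$, and eventually with accuracy $\varepsilon/\Lambda$ for all of $\mathcal L_q$, such that*

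$$\limsup\frac m\Lambda\le\int\frac{\zeta(ds)}{\mu(s/b)}.$$

Call a constant $A$ *attainable* if equally spaced rules with storage ratio $\sigma$ achieve accuracy $\varepsilon$ with $\limsup m/\Lambda\le A$.

**Theorem 3.** (a) *For the band-limited class and $\sigma>1$,*

$$A_-(\sigma)=1/\mu(1/B),\qquad\text{where }\operatorname{agm}(1,B)=\sigma,$$

*and an attainable constant is*

$$A_+(\sigma)=1/\mu(1/b),\qquad\text{where }\tfrac12(1+b)=\sigma.$$

*Both equal $2\pi^{-2}\log\{4/(\sigma-1)\}+o(1)$ as $\sigma\to1$, and both are asymptotic to $1/\log\sigma$ as $\sigma\to\infty$.*

(b) *For the normal kernel, with $k=c/B$,*

$$\Psi(c,B)=\frac{2[K(k)-B^2\{K(k)-E(k)\}]}{\pi K'(k)}.$$

*For every $\sigma\ge1$ the constant $A_+(\sigma)=\sup_{0<c<1}\Psi(c,2\sigma-1)$ is attainable. We have $A_-(1)\ge4/\pi^2$, and both constants are asymptotic to $1/\log\sigma$ as $\sigma\to\infty$.*

(c) *For the class $\mathcal L_q$ with $q(t)=(1-t^2)^{1/2}$, we have $A_-(1)=2/\pi$, and this constant is attainable.*

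The profile in (c) is that of Kaiser–Bessel kernels. There the problem is solved exactly, which shows that the constant in Theorem 1 cannot be improved.

### 2.3. Multivariate kernels

Suppose now that each $W_\ell$ is supported in a cube of side $l_\ell$ inside $Q$, with edges parallel to the axes. The *overlap* $v=T^{-d}\sum l_\ell^d$ is the average number of these cubes that contain a point of $Q$.

**Theorem 4.** *Fix $d\ge1$ and a storage ratio $\sigma>1$.*

(a) *For the band-limited class, accuracy $\varepsilon$ requires $\liminf v/\Lambda^d\ge\sigma^{1-d}A_-(\sigma)^d$. It is achieved on a square grid with $\limsup v/\Lambda^d\le A_+(\sigma^{1/d})^d$. Here $A_\pm$ are as in Theorem 3(a), and the ratio of the two bounds tends to one as $\sigma\to1$.*

(b) *For the normal kernel, with $\log T=o(\Lambda)$, the least overlap that gives accuracy $\varepsilon$ is of exact order $\Lambda^d$.*

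Part (b) shows that the storage bound $N$ can be approached by local schemes. By comparison, a square grid with the Nyquist binwidth $\pi$ uses about $2^dN/|U|$ counts. This is $1.27N$ for $d=2$ and $12.4N$ for $d=6$.

## 3. Numerical results

Table 1 evaluates the formulae of Theorem 3, with lower bounds rounded down and upper bounds rounded up. It includes the constant $1/\{\pi(1-1/\sigma)^{1/2}\}$ given by the known error bound for the Kaiser–Bessel rule (Barnett, 2021).

**Table 1.** Width per unit of $\log(1/\varepsilon)$ in one dimension

| $\sigma$ | Band-limited $A_-$ | Band-limited $A_+$ | Kaiser–Bessel | Normal $A_-$ | Normal $A_+$ |
|---|---|---|---|---|---|
| 1 | $\infty$ | – | – | 0.405 | 0.466 |
| 1.25 | 0.596 | 0.606 | 0.712 | 0.315 | 0.362 |
| 1.5 | 0.483 | 0.498 | 0.552 | 0.281 | 0.319 |
| 2 | 0.388 | 0.408 | 0.451 | 0.244 | 0.277 |
| 4 | 0.277 | 0.301 | 0.368 | 0.193 | 0.218 |

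For the band-limited class at $\sigma=2$, the unrounded ratio $A_+/A_-$ is 1.048. For the normal kernel it is about 1.15 or less in every row.

In the original units, minimum storage for the normal kernel corresponds to $(2\Lambda)^{1/2}/\pi$ grid points per bandwidth. This is about 2.4 when $\varepsilon=10^{-12}$. The leading term of the best width is then between 11.2 and 12.9. Doubling the storage lowers it to between 6.7 and 7.7.

## 4. Conclusions

Irregular meshes, multi-moment bins and counts formed from running sums all obey one inequality linking storage, width and accuracy. At the tabulated storage ratios, no univariate scheme can reduce the asymptotic width of a well-designed equally spaced rule by more than about 13%. In several dimensions, sharing the frequencies among several grids approaches the minimum storage for the normal kernel with the best order of overlap.

The optimal constant is determined only in Theorem 3(c) and in the stated limits in $\sigma$. We have not closed the remaining gap. The results give leading terms for the worst-case error in exact arithmetic, and do not treat mean squared error at moderate accuracy. They do not cover meshes chosen from the data, or randomised schemes that are allowed to fail. Finally, for weights with scattered supports the width may exceed the number of counts updated, and we have not bounded that number.

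## Appendix A. Proof of Theorem 1

Adjoin the constant function to the scheme, which raises $M$ and $r(t)$ by at most one. Take $V$ to be the complex span, with its members extended by zero outside $Q$. By Lemma 1 below we may assume that

$$\operatorname{dist}_{L^2(Q)}(e_\xi,V)\le T^{d/2}\exp\{-\Lambda q(\xi)+o(\Lambda)\}\tag{A.1}$$

uniformly on compact subsets of $U\setminus\{0\}$. Under (C2) this involves restricting $V$ to $[R,T-R]^d$. Restriction increases neither $\dim V$ nor $r(t)$, which is the codimension of $V_t^-+V_t^+$, and it changes the side of the cube by a factor $1+o(1)$.

Call $g$ *regular* if $g=\hat\eta\ge0$, with $\eta$ real, even, bounded and compactly supported. For such $g$ let $G$ be the convolution exponential of $-\Lambda\eta$, so that $\hat G=e^{-\Lambda g}$, and put

$$\rho_V(\omega)=T^{-d}\sup\{|\hat F(\omega)|^2/\|F\|_2^2:\ 0\ne F\in G*V\}.$$

Now let $g$ be any test function. Choose product Fejér densities $\chi_j$ with $\|g*\chi_j-g\|_\infty\le j^{-2}$ and $Hg*\chi_j\to Hg$ in $L^{3/2}$. Then $g_j=(1-1/j)\,g*\chi_j$ is regular and $Hg_j\to Hg$ in $L^{3/2}$. At each point of $U$ where $g\le q$, we have $g_j<q$ for all large $j$.

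Fix $j$ and form $\rho_V$ from $g_j$. By Lemmas 2 and 3 these functions are eventually bounded in $L^1$ and $L^\infty$, and hence in $L^3$. Take a weak $L^3$ limit $\rho_j$ along a subsequence on which $w/\Lambda$ tends to its lower limit. The same lemmas give $0\le\rho_j\le1$, $\int\rho_j\le\sigma|U|$, $\rho_j=1$ a.e. on $\{\omega\in U:g_j<q\}$, and

$$\liminf w/\Lambda\ge2(2\pi)^{-d}\int\rho_jHg_j.$$

A weak $L^3$ limit point of the $\rho_j$ has the required properties. ∎

**Lemma 1.** *The bound (A.1) holds under (C1). Under (C2) it holds with the distance taken in $L^2([R,T-R]^d)$.*

**Proof.** Suppose that the scheme has accuracy $\varepsilon$ for $L$. For a distribution $P$ on $Q$ write $\theta(P)=\iint L(x-y)P(dx)P(dy)$. By the strong law of large numbers and continuity, two distributions that give the same integral to every $W_\ell$ have values of $\theta$ within $2\varepsilon$ of each other.

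Fix $y\in Q$, and let $\nu$ be the residual of $L(\cdot-y)$ after orthogonal projection onto $V$ in $L^2(Q)$. It is real and has integral zero. If $\nu\ne0$, write $\nu=\frac12\|\nu\|_1(P_+-P_-)$ with $P_\pm$ probability densities. The preceding remark applies to the pair $P_\pm$ and to the pair $\frac12(P_\pm+\delta_y)$, where $\delta_y$ is the point mass at $y$. For the second pair the difference in $\theta$ is

$$\tfrac14\{\theta(P_+)-\theta(P_-)\}+\tfrac12\int L(x-y)(P_+-P_-)(x)\,dx.$$

The last integral is therefore at most $5\varepsilon$ in absolute value. Hence

$$\|\nu\|_2^2=\int\nu(x)L(x-y)\,dx\le\tfrac52\varepsilon\|\nu\|_1\le\tfrac52\varepsilon T^{d/2}\|\nu\|_2,$$

and so

$$\operatorname{dist}\{L(\cdot-y),V\}\le3\varepsilon T^{d/2},\qquad y\in Q.\tag{A.2}$$

Under (C1), take $L(x)=e^{-\Lambda\{1-q(\xi)\}}\cos(\xi\cdot x)$. Apply (A.2) at $y=0$ and at a point with $\xi\cdot y=\pm\pi/2$, which exists once $\max_i|\xi_i|\ge\pi/(2T)$. This gives (A.1).

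Under (C2), for $x\in[R,T-R]^d$,

$$\Big|\hat L(\xi)e_\xi(x)-\int_QL(x-y)e_\xi(y)\,dy\Big|\le\varepsilon.$$

By (A.2), the distance from $\hat L(\xi)e_\xi$ to $V$ on the smaller cube is at most $(3T^d+1)\varepsilon T^{d/2}$. Divide by $|\hat L(\xi)|$ and use $\log T=o(\Lambda)$. ∎

**Lemma 2.** *For regular $g$,*

$$\int\rho_V=(2\pi/T)^d\dim V\qquad\text{and}\qquad w\ge2\Lambda(2\pi)^{-d}\int\rho_VHg.$$

**Proof.** Choose a basis $f_j$ of $V$ such that the $F_j=G*f_j$ are orthonormal. Then $\rho_V=T^{-d}\sum|\hat F_j|^2$, which gives the first claim.

Let $O_\pm$ be the convolution exponential of $-2\Lambda\eta(x)I(\pm x_1>0)$. This measure is supported in $\{\pm x_1\ge0\}$ and has moments of all orders. Its transform is

$$\hat O_\pm=\exp(-\Lambda g\pm i\Lambda\psi),\qquad \psi(\omega)=\int\operatorname{sgn}(x_1)\eta(x)\sin(\omega\cdot x)\,dx,$$

and $\partial_1\psi=Hg$. Since $|\hat O_\pm|=\hat G$, the $O_\pm*f_j$ form an orthonormal basis of $O_\pm*V$. The function $D_\pm=\sum|O_\pm*f_j|^2$ is the same for every orthonormal basis of that space.

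The subspace $O_+*V_t^+$ has dimension $\dim V_t^+$, and its members vanish for $x_1<t$. Extending an orthonormal basis of it shows that $\int_{x_1>t}D_+\ge\dim V_t^+$. Also $D_+=0$ for $x_1<0$. Integrating over $t$, and arguing symmetrically for $D_-$, we obtain

$$\int x_1D_+\ge\int_0^T\dim V_t^+\,dt,\qquad \int(T-x_1)D_-\ge\int_0^T\dim V_t^-\,dt.$$

As $\int D_-=\dim V$, addition gives $\int x_1(D_--D_+)\le T^dw$.

On the other hand, $\int x_1|F|^2=(2\pi)^{-d}\int\overline{\hat F}\,i\partial_1\hat F$. Applying this to the transforms $e^{\pm i\Lambda\psi}\hat F_j$ yields

$$\int x_1(D_--D_+)=2\Lambda(2\pi)^{-d}\int\partial_1\psi\sum_j|\hat F_j|^2.$$

The second claim follows. ∎

**Lemma 3.** *Let $g$ be regular and assume (A.1). Then $\sup\rho_V\le1+o(1)$. Moreover, $\rho_V(\omega)\to1$ at every $\omega\in U\setminus\{0\}$ with $g(\omega)<q(\omega)$.*

**Proof.** Let $G^{-1}$ be the convolution exponential of $\Lambda\eta$. The integral of $e^{\|x\|}$ against $|G|$ or $|G^{-1}|$ is at most $\exp(\Lambda\int e^{\|x\|}|\eta|)=e^{C\Lambda}$. For fixed $\beta>0$, each therefore has mass at most $e^{C\Lambda-\beta T}$ outside the ball of radius $\beta T$. Recall that $\Lambda=o(T)$.

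If $F=G*f$ with $f\in V$, then $\|f\|_1\le T^{d/2}e^{C\Lambda}\|F\|_2$. Splitting the integral of $|F|$ at the boundary of $[-\beta T,T+\beta T]^d$ gives

$$|\hat F(\omega)|\le\|F\|_1\le\{(1+2\beta)^{d/2}+e^{2C\Lambda-\beta T}\}T^{d/2}\|F\|_2.$$

Since $\beta$ is arbitrary, the first claim follows.

For the second, let $a\ne0$ be smooth and real, with compact support in $(0,1)^d$. Let $\phi$ be the centred normal density with covariance $T$ times the identity. Put

$$u_0=e_\omega\{a(\cdot/T)*\phi\},\qquad u=G^{-1}*u_0,$$

so that

$$\hat u(\xi)=T^d\,\hat a\{T(\xi-\omega)\}\exp\{\Lambda g(\xi)-T\|\xi-\omega\|^2/2\}.$$

By Fourier inversion,

$$\operatorname{dist}_{L^2(Q)}(u,V)\le(2\pi)^{-d}\int|\hat u(\xi)|\operatorname{dist}(e_\xi,V)\,d\xi.$$

On a small ball about $\omega$ we have $q-g\ge2\tau>0$. By (A.1), this ball contributes $O(T^{d/2}e^{-\tau\Lambda})$. The remaining frequencies contribute $O(T^{d/2}e^{C\Lambda-\tau'T})$ for some $\tau'>0$.

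Next, $|u|\le|G^{-1}|*\phi*|a(\cdot/T)|$. The tail bounds for $G^{-1}$ and $\phi$ show that the $L^1$ and $L^2$ norms of $u$ outside $Q$ tend to zero. Hence there is $f\in V$ with $\|f-u\|_2=o(T^{d/2})$ and $\|f-u\|_1=o(T^d)$.

Because $0\le\hat G\le1$, the function $F=G*f$ satisfies

$$\|F\|_2\le\|u_0\|_2+o(T^{d/2})\le T^{d/2}\{\|a\|_2+o(1)\},\qquad \hat F(\omega)=T^d\Big\{\int a+o(1)\Big\}.$$

Thus $\liminf\rho_V(\omega)\ge(\int a)^2/\int a^2$, which can be made arbitrarily close to one. ∎

## Appendix B. Derivation of results in Section 2.2

We use two standard facts about a univariate, compactly supported, absolutely continuous $g$ with $g'\in L^{3/2}$. First, if $\Phi$ is in the Hardy space $H^{3/2}$ of the upper half-plane and $\operatorname{Im}\Phi=-g'$ on the line, then $\operatorname{Re}\Phi=Hg$ there. Second, $\int g_1Hg_2=\int g_2Hg_1$ for any two such functions.

For $p=p_{c,B}$ the appropriate function is

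$$\Phi(z)=\frac{B}{K'(c/B)}\{(c^2-z^2)(B^2-z^2)\}^{-1/2},$$

taken positive on $(-c,c)$. Thus $Hp=0$ for $c<|t|<B$, and direct integration gives

$$\int p=2\operatorname{agm}(c,B),\qquad \frac1\pi\int_{-c}^cHp=\frac1{\mu(c/B)},\qquad \frac1\pi\int_{-c}^cq\,Hp=\Psi(c,B).\tag{B.1}$$

**Proof of Theorem 2(a).** Fix $0<c<1$ and $B$ with $\operatorname{agm}(c,B)=\sigma$. For a real constant $\lambda$ define

$$J(z)=\lambda-\frac2\pi\int_0^c\frac{u\,|q'(u)|}{z^2-u^2}\Big(\frac{c^2-u^2}{B^2-u^2}\Big)^{1/2}du,\qquad S(z)=\Big(\frac{z^2-B^2}{z^2-c^2}\Big)^{1/2},$$

with $S(\infty)=1$, and put $\Phi=JS-\lambda$. The function $J-\lambda$ is the Cauchy integral of a bounded, compactly supported function, so it lies in $H^\beta$ for $1<\beta<\infty$. Also $S-1\in H^\beta$ for $1<\beta<2$. Hence $\Phi\in H^{3/2}$.

On the line, $\operatorname{Im}\Phi$ is odd and $\operatorname{Re}\Phi$ is even. Their values are as follows.

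- On $(0,c)$, $\operatorname{Im}\Phi=-q'$.
- On $(c,B)$, $\operatorname{Im}\Phi=J|S|$ and $\operatorname{Re}\Phi=-\lambda$.
- On $(B,\infty)$, $\operatorname{Im}\Phi=0$ and $\operatorname{Re}\Phi=J|S|-\lambda$.

Let $g(t)=\int_t^\infty\operatorname{Im}\Phi$. Since $g(c)$ is a strictly increasing affine function of $\lambda$, we can choose $\lambda$ so that $g(c)=q(c)$. Then $g=q$ on $[-c,c]$ and $g=0$ outside $(-B,B)$.

The function $J$ is non-decreasing on $(c,\infty)$, with limit $\lambda$. As $g(c)>0$, we must have $J(B)>0$. Therefore $\lambda>0$ and $Hg+\lambda\ge0$ for $|t|>B$. On $(c,B)$ the derivative $g'$ changes sign at most once, from positive to negative, so $g\ge0$. Thus $g$ is a test function.

Let $\rho$ be given by Theorem 1. Almost everywhere, the product $(\rho-p)(Hg+\lambda)$ is zero for $|t|<B$ and non-negative for $|t|>B$. Also $\int\rho\le2\sigma=\int p$. Consequently

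$$\int\rho Hg\ge\int pHg+\lambda\int(p-\rho)\ge\int pHg=\int gHp=\pi\Psi(c,B).\tag{B.2}$$

Theorem 1 now gives the result. ∎

**Proof of Theorem 2(b).** We use Zolotarev's classical construction (Akhiezer, 1990; see also Beckermann and Townsend, 2017). For $0<s<B$ and even $\nu\ge2$ there is an even, real rational function $Z$ of degree $\nu$, with all its poles in $(-s,s)$, such that

$$Z^{-1}([-1,1])=\{t\in\mathbb R:|t|\ge B\}\cup\{\infty\},\qquad |Z|\ge\tfrac14e^{\nu\mu(s/B)}\ \text{ on }[-s,s].$$

Its poles are $t_j=s\operatorname{sn}\{(2j-1-\nu)K/\nu\}$, $j=1,\dots,\nu$, with modulus $s/B$, and its zeros are $sB/t_j$.

Consider the plane slit along $[-s,s]$ and $\{|t|\ge B\}$. In this domain $\log|Z+(Z^2-1)^{1/2}|$, with the branch of larger modulus, is harmonic and non-negative. It is at least $\nu\mu(s/B)-\log4$ on $[-s,s]$. The Poisson integral of $p_{s,B}$, reflected evenly, is bounded and harmonic in the same domain, because $Hp_{s,B}=0$ on the gaps. By the minimum principle the first function is at least $\nu\mu(s/B)-\log4$ times the second. Since $Z$ is real with $|Z|>1$ on $(-B,B)$, it follows that

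$$|Z(t)|\ge\tfrac18\exp\{\nu\mu(s/B)\,p_{s,B}(t)\},\qquad |t|<B.\tag{B.3}$$

The same principle shows that $p_{s,B}$ is non-decreasing in $s$ and in $B$.

Fix $B>b$. Move the mass of $\zeta$ upwards to the points of a fine finite grid in $(0,1]$, and add a mass $\tau>0$ at $s=1$. The resulting masses $\zeta_i$ at points $s_i$ satisfy $\sum\zeta_ip_{s_i,B}\ge q+\tau$ on $U$. The function $1/\mu(s/B)$ is uniformly continuous on $(0,1]$ and at most $1/\mu(s/b)$. So $\sum\zeta_i/\mu(s_i/B)$ can be kept below $\int\zeta(ds)/\mu(s/b)$ plus any prescribed positive amount.

For each $i$ take the Zolotarev function for $(s_i,B)$ of least even degree not below $\Lambda\zeta_i/\mu(s_i/B)$. From now on let $Z$ be their product, with degree $\nu$ and poles $t_1,\dots,t_\nu$ counted with multiplicity. By (B.3), for a constant $C$ independent of $\Lambda$,

$$|Z|\ge C^{-1}e^{\Lambda(q+\tau)}\ \text{ on }U,\qquad |Z(t)|\le1\ \text{ for }|t|\ge B.$$

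Put $\delta=2\pi/(1+B)<\pi$ and define $W$ by

$$\hat W(\delta\omega)=\operatorname{sinc}^2(\delta\omega/2)\,Z(\omega)\prod_{j=1}^\nu\sin\{\delta(\omega-t_j)/2\}.$$

The function $\hat W$ is real, even and entire of exponential type $(\nu+2)/2$. It decays quadratically on the line and has no zero in $[-\delta,\delta]$. By the Paley–Wiener theorem, $W$ defines an $m$-point rule with $m=\nu+2$.

For $\omega\in U$ let

$$\tilde e_\omega(x)=\hat W(\delta\omega)^{-1}\sum_\ell W(x/\delta-\ell)e^{i\omega\delta\ell}.$$

The modulus of the product of sines has period $2\pi/\delta$, and $|\omega+2\pi j/\delta|\ge B$ for $j\ne0$. Poisson summation therefore gives

$$|\tilde e_\omega-e_\omega|\le\sum_{j\ne0}\Big|\frac{\hat W(\delta\omega+2\pi j)}{\hat W(\delta\omega)}\Big|\le\frac{\operatorname{sinc}^{-2}(\delta\omega/2)-1}{|Z(\omega)|}\le2Ce^{-\Lambda\{q(\omega)+\tau\}}.\tag{B.4}$$

For the kernel (2.2),

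$$\hat\theta=\int_U\Big|n^{-1}\sum_ie_\omega(X_i)\Big|^2e^{-\Lambda\{1-q(\omega)\}}\alpha(d\omega).$$

Replacing $e_\omega$ by $\tilde e_\omega$ produces (1.1) with

$$\kappa_\ell=\int_U\cos(\omega\delta\ell)\,\hat W(\delta\omega)^{-2}e^{-\Lambda\{1-q(\omega)\}}\alpha(d\omega).$$

By (B.4) the error is $O(\varepsilon e^{-\tau\Lambda})$, which is eventually below $\varepsilon/\Lambda$. Further, $M\le T/\delta+m+1$, so the storage ratio is $(1+B)/2$. A diagonal argument with $B\downarrow b$ completes the proof. ∎

**Proof of Theorem 3.** (a) Here $\Psi(c,B)=1/\mu(c/B)$, and the supremum is approached as $c\to1$. For the upper bound take $\zeta$ to be a unit mass at $s=1$. The limits follow from the classical relations

$$\mu(k)\mu(\sqrt{1-k^2})=\pi^2/4,\qquad \mu(k)=\log(4/k)+o(1)\quad(k\to0).$$

We also use that $B-1\sim2(\sigma-1)$ as $\sigma\to1$, and $\sigma\sim\pi B/(2\log B)$ as $\sigma\to\infty$.

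(b) Substituting $t=c\sin\vartheta$ gives the formula for $\Psi$. When $\sigma=1$ and $c\to1$ we have $B\to1$ and $(B^2-1)K(k)\to0$, so $\Psi\to4/\pi^2$.

For the upper bound define, with $(\cdot)_j$ the rising factorial,

$$F(y)=\sum_{j\ge0}\frac{(-1/2)_j(3/2)_j}{(j!)^2}y^j,\qquad \zeta_0(ds)=2sK'(s/b)F(s^2/b^2)\,ds\quad(0<s<b).$$

All coefficients after the first are negative and of exact order $1/j$. So $F$ is integrable on $(0,1)$ and decreases from $1$ to $-\infty$. Termwise integration gives

$$\int_0^t\frac{2sF(s^2/b^2)}{(t^2-s^2)^{1/2}}\,ds=2t(1-t^2/b^2)^{1/2}.$$

Let $g_c=\int_0^cp_{s,b}\,\zeta_0(ds)$. The last identity says that $g_c'(t)=-2t$ for $0<t<c$. In particular $g_b(t)=b^2-t^2$, so $\zeta_0(0,b)=b^2\ge1$.

Choose the smallest $c$ with $\zeta_0(0,c)=1$. The density of $\zeta_0$ is first positive and then negative, so $c<b$ and the restriction $\zeta$ of $\zeta_0$ to $(0,c)$ is positive. Then $g_c(t)=1-t^2$ on $[0,c]$, and $c<1$ because $g_c(c)>0$.

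On $(c,b)$ the derivative of $g_c(t)-(1-t^2)$ is a positive multiple of

$$\int_0^1F[\{c^2+u(t^2-c^2)\}/b^2](1-u)^{-1/2}\,du,$$

which decreases in $t$. The derivative can thus change sign only from positive to negative. The difference itself equals $0$ at $c$ and $b^2-1\ge0$ at $b$, so $g_c\ge q$ on $U$. By (B.1) and the symmetry of $H$,

$$\int\frac{\zeta(ds)}{\mu(s/b)}=\frac1\pi\int\zeta(ds)\int p_{c,b}Hp_{s,b}=\frac1\pi\int g_cHp_{c,b}=\Psi(c,b)\le A_+(\sigma).$$

The normal kernel equals $(\Lambda/\pi)^{1/2}\int e^{-\Lambda\omega^2}\cos(\omega x)\,d\omega$. Its part over $U$ is $2(\Lambda/\pi)^{1/2}$ times a member of $\mathcal L_q$, and the remainder is uniformly $o(\varepsilon)$. Theorem 2(b) therefore gives accuracy $\varepsilon$.

The limit as $\sigma\to\infty$ follows as in (a) from $(1-c^2)/\mu(c/B)\le\Psi(c,B)\le1/\mu(c/B)$, with $c$ fixed and arbitrarily small in the lower bound.

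(c) Let $c\to1$ with $\operatorname{agm}(c,B)=1$. After substituting $t=c\sin\vartheta$, dominated convergence gives $\Psi(c,B)\to2/\pi$. For the upper bound take $\zeta(ds)=sK'(s)\,ds$ on $(0,1)$. Since $\int_0^ts(t^2-s^2)^{-1/2}ds=t$, the function $\int p_{s,1}\,\zeta(ds)$ has derivative $-t(1-t^2)^{-1/2}$. It vanishes at $t=1$, so it equals $q$. The bound in Theorem 2(b) is $(2/\pi)\int_0^1sK(s)\,ds=2/\pi$. ∎

## Appendix C. Derivation of results in Section 2.3

(a) Let $g$ and $\lambda$ be as in the proof of Theorem 2(a), with $q=1$. Then $J=\lambda$, so $Hg\ge-\lambda$ almost everywhere. Put $g_*(\omega)=g(\omega_1)\chi(\omega_2,\dots,\omega_d)$. Here $\chi$ is even, continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^{d-1}$. Then $Hg_*\ge-\lambda$, and the function $\rho$ of Theorem 1 satisfies

$$\int\rho Hg_*\ge2^{d-1}\Big\{\int_{-c}^c(Hg+\lambda)-2\sigma\lambda\Big\}=2^{d-1}\int p_{c,B}Hg=2^{d-1}\pi\Psi(c,B).$$

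Hence $\liminf w/\Lambda\ge\pi^{1-d}A_-(\sigma)$. By (2.1) and Hölder's inequality, $w^d\le v(M/T^d)^{d-1}$. Since $\limsup M/T^d\le\sigma\pi^{-d}$, the lower bound follows.

For the upper bound take the $d$-fold product of the univariate rule with storage ratio $\sigma^{1/d}$. By (B.4), it reproduces each $e_\omega$, $\omega\in U$, with uniform error $o(\varepsilon)$. Its overlap is at most $\{1+o(1)\}m^d$. The limit as $\sigma\to1$ follows from Theorem 3(a).

(b) We have $q\ge1/2$ on $[-s,s]^d$ for $s=(2d)^{-1/2}$. Apply the same argument to $\frac12g_*(\omega/s)$, with $g_*$ built for the ratio $\sigma|U|/(2s)^d$. It gives $\liminf w/\Lambda>0$, and hence $\liminf v/\Lambda^d>0$.

Conversely, cover a ball of radius slightly greater than one by finitely many equal cubes, of half-side $s'$ say, that occur in pairs with centres $\pm\xi\ne0$. Choose these and $\sigma'>1$ so that $\sigma'^d$ times their total volume is less than $\sigma|U|$. Frequencies outside the ball contribute $o(\varepsilon)$ to the kernel.

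Let $W_\ell$ be the product weights of (a), scaled to the band $(-s',s')^d$, with storage ratio $\sigma'$ in each coordinate. For each pair of cubes use the weights $W_\ell(x)\cos(\xi\cdot x)$ and $W_\ell(x)\sin(\xi\cdot x)$. Their span reproduces $e_\omega$ with uniform error $o(\varepsilon)$ for $\omega$ inside either cube. Integration over $\omega$, as after (B.4), gives accuracy $\varepsilon$. The storage ratio is at most $\sigma$. Since the number of cubes is fixed, $v=O(\Lambda^d)$. ∎
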